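# Without the Acceleration Derivative, Lipschitz Adaptive Platooning Laws Need m(m+5)/2 Integrators to Estimate m Parameters under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptive platooning recovers the powertrain time constant from an arbitrarily short transient, using filters in place of the unmeasured acceleration derivative. This work asks how many integrators the task requires. We consider a noise-free predecessor-follower pair under the disturbance decoupling controller, with $m$ unknown parameters: the time constant and $m-1$ coefficients of measured loads. The adaptive law may be any locally Lipschitz differential equation, possibly nonlinear and time-varying. Sampling, holds and resets are excluded. We prove that a law that does not use the acceleration derivative, and converges under every finite excitation however weak, has order at least $m(m+5)/2$. This is $m$ more than suffices when the derivative is measured, so no redesign can save the states of the regressor filter. When only the time constant is unknown, the bound equals three, and an explicit time-invariant law attains it with a freely assigned exponential rate. For $m\ge2$, the bound is tight within one integrator.

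**Index Terms.** Longitudinal platooning, composite adaptive control, finite excitation, minimal order, lower bounds.

## I. Introduction

A vehicle in a platoon can decouple its spacing error from the motion of its predecessor if it knows its own powertrain time constant. Adaptive protocols estimate this constant online. Because a cruising platoon provides no persistent excitation, a correct estimate has to be extracted from a transient and then remembered. The task is harder because the time constant multiplies the derivative of the acceleration, which is difficult to measure. Existing protocols meet both difficulties by adding states to the adaptive law. We study how many of these states are unavoidable.

### A. Related work on adaptive platooning

Model Reference Adaptive Control (MRAC) attains asymptotic disturbance decoupling [2], but its estimates need not converge to the true values. The protocol in [3], based on concurrent learning [4], obtains convergence from a stored sample of the acceleration derivative. Integral concurrent learning [5] stores integrals instead.

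Our starting point is the composite protocol of Wen, Baldi, Wang, Yu and Liu [1]. It estimates the time constant under Finite Excitation (FE), using only the measurements of the control law. It runs eight integrators, three of them for the reference model, and holds two further values. Whether a smaller law can do the same is not examined in [1].

### B. Related work on the memory of estimators

Composite designs filter the regressor to avoid state derivatives [6] and accumulate an information matrix to converge under FE [7], [8]. Least squares with fading regularization [9] and hybrid estimators [10] also dispense with persistent excitation. The integrators of particular designs are counted in [11], which gives upper bounds only.

The closest published lower bounds that we know concern streaming regression. Dagan, Kur and Shamir [12] prove that $\Omega(m^2)$ bits are needed, by showing that the memory must distinguish the subspaces spanned by past data. Our Lemma 1 uses the same idea. A related memory-sample tradeoff is proved in [13]. In those works the output of the regression is observed, which here would mean measuring the acceleration derivative. They therefore do not address the cost of lacking it.

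### C. Contribution of this study

All results concern noise-free measurements and the locally Lipschitz laws of Definition 2.

1. Correct estimation of $m$ parameters under FE, without the acceleration derivative, requires order at least $m(m+5)/2$ (Theorem 3). The bound also holds for a general regression $\dot a=\vartheta^\top\psi$ in which only $a$ and $\psi$ are measured (Corollary 1).
2. For the problem of [1], where $m=1$, the least order is exactly three. The law that attains it keeps the estimate between the initial guess and the true value. Its exponential rate does not depend on the excitation level (Theorem 1).
3. For $m\ge2$, the usual filter and information matrix exceed the lower bound by one integrator (Theorem 2). We do not close this gap. With the derivative measured, order $m(m+3)/2$ suffices, so its absence costs at least one integrator per parameter.

Section II states the problem. Section III gives the designs, Section IV proves the lower bound, and Section V concludes.

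*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$. The derivative of a map $P$ is $DP$, and compositions are written by juxtaposition. Constants $C$ may change from line to line.

## II. Control Problem Statement

Let $e$ be the spacing error, $\nu$ the relative velocity, $a$ and $a_p$ the accelerations of the follower and the predecessor, and $h>0$ the time headway. The pair obeys

$$
\dot e=\nu-ha,\qquad \dot\nu=a_p-a,\qquad \tau\dot a=-a+u+c^\top w,\qquad \tau_p\dot a_p=-a_p+u_p. \tag{1}
$$

Here $w\in\mathbb R^{m-1}$ collects measured exogenous loads, such as road grade or wind. The constants $\tau,\tau_p>0$ and $c\in\mathbb R^{m-1}$ are unknown. For $m=1$ there is no load term, and (1) is the model of [1]. The powertrain equation is the regression

$$
\dot a=\vartheta^\top\psi,\qquad \vartheta=\frac1\tau\begin{bmatrix}1\\ c\end{bmatrix},\qquad \psi=\begin{bmatrix}u-a\\ w\end{bmatrix}. \tag{2}
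$$

### A. Reference model and controller

Put $x=[e\ \ \nu\ \ a]^\top$. For gains $k_1,k_2>0$, define

$$
\phi=Kx+h^{-1}a_p,\qquad K=[\,k_1\ \ \ k_2\ \ \ {-h^{-1}}-hk_2\,].
$$

The reference model of [1], [2] is $\dot{\bar x}=\bar A\bar x+\bar Ga_p$. The rows of $\bar A$ are $[0\ \ 1\ \ {-h}]$, $[0\ \ 0\ \ {-1}]$ and $K$, and $\bar G=[0\ \ 1\ \ h^{-1}]^\top$. The characteristic polynomial of $\bar A$ is $(s+h^{-1})(s^2+hk_2s+hk_1)$, so $\bar A$ is Hurwitz. We use the controller of [1] with load compensation:

$$
u=a+\hat\tau\phi-\hat c^\top w. \tag{3}
$$

The tracking error $\tilde x=x-\bar x$ satisfies $\dot{\tilde x}=\bar A\tilde x+[0\ \ 0\ \ 1]^\top(\dot a-\phi)$. For bounded $u_p$, every solution defined on $[0,\infty)$ has the property

$$
|\dot a-\phi|\le\varepsilon(t)(1+|\phi|)\ \text{ with }\ \varepsilon(t)\to0\quad\Longrightarrow\quad \tilde x(t)\to0. \tag{4}
$$

Indeed, $\phi-K\tilde x$ is bounded. Hence a quadratic Lyapunov function $V$ of $\bar A$ satisfies $\dot V\le-V/C+C\varepsilon^2$ for large $t$.

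### B. Control problem

**Definition 1 (Finite Excitation [7]).** The signal $\psi$ is FE if $\int_{t_s}^{t_e}\psi\psi^\top dt$ is positive definite for some $t_e>t_s>0$.

A continuous $\psi$ is FE exactly when its values span $\mathbb R^m$. Otherwise, different parameters produce identical measurements. For $m=1$, FE means that $\dot a$ is not identically zero, which is the excitation requirement of [1].

**Definition 2 (Lipschitz adaptive law).** A Lipschitz adaptive law of order $n$ is a system

$$
\dot z=f(t,z,x,a_p,w),\qquad z(0)=z_0(x(0),a_p(0),w(0)),\qquad (\hat\tau,\hat c)=g(t,z,x,a_p,w), \tag{5}
$$

with $z\in\mathbb R^n$ and $\hat\tau(0)>0$. The maps $f,g,z_0$ are locally Lipschitz and do not depend on the unknown constants. The common domain of $f$ and $g$ is open and contains all initial points.

The law has access to $u$ through (3), but not to $\dot a$. If it runs a reference model, those states are part of $z$.

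**Control Problem.** Find a law (5) of least order such that the following hold for (1) and (3), for all parameters, all initial states, all bounded $u_p$ and all bounded continuous $w$:

- (i) the solution exists on $[0,\infty)$, and $\tilde x(t)\to0$;
- (ii) if $\psi$ is FE, then $(\hat\tau(t),\hat c(t))\to(\tau,c)$. $\diamond$

## III. Adaptive Platooning with Few Integrators

### A. Third-order design

Let $m=1$, so that $\vartheta=1/\tau$ and $\psi=\hat\tau\phi$. Choose $\kappa,\lambda,\gamma>0$ and an initial guess $\vartheta_0>0$. Consider

$$
\begin{aligned}
\dot\xi&=(\psi-\xi)/\kappa, &\xi(0)&=0,\\
\dot\Gamma&=-\lambda\Gamma(1-\Gamma)-\gamma\Gamma^2\xi\psi, &\Gamma(0)&=1,\\
\dot\mu&=\lambda\Gamma(\hat\vartheta-\vartheta_0)-\gamma\Gamma\xi\psi\hat\vartheta-\gamma(\dot\Gamma\xi+\Gamma\dot\xi)a, &\mu(0)&=\vartheta_0,\\
\hat\vartheta&=\mu+\gamma\Gamma\xi a,\qquad \hat\tau=1/\hat\vartheta,
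\end{aligned} \tag{6}
$$

on the domain $\hat\vartheta>0$. In the third line, $\dot\xi$ and $\dot\Gamma$ abbreviate the first two right-hand sides.

The terms in $\lambda$ make the initial guess fade, in the spirit of [9]. The state-dependent shift in $\hat\vartheta$ is the device of immersion and invariance [14]. Correlating $\xi$ with the unfiltered regression saves the second filter of [1].

**Theorem 1.** *For $m=1$, the third-order law (6) satisfies (i) and (ii), and its states are bounded. The estimate $\hat\tau(t)$ always lies between $1/\vartheta_0$ and $\tau$. Under FE, $|\hat\tau(t)-\tau|\le C\mathrm e^{-\lambda t}$, where $C$ depends on the trajectory.*

*Proof.* Work on the maximal interval of existence. The equation for $\Gamma$ has $\Gamma$ as a factor, so $\Gamma>0$. The function $\Omega=1/\Gamma-1$ satisfies $\dot\Omega=\lambda\Omega+\gamma\xi\psi$ and $\Omega(0)=0$. Since $\xi\psi=\xi^2+\kappa\xi\dot\xi$,

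$$
\Omega(t)=\frac{\gamma\kappa}{2}\xi^2(t)+\gamma\Big(1+\frac{\lambda\kappa}{2}\Big)\int_0^t\mathrm e^{\lambda(t-s)}\xi^2(s)\,ds\ \ge 0. \tag{7}
$$

Thus $0<\Gamma\le1$. Differentiating $\hat\vartheta$ and using (2) gives

$$
\dot{\hat\vartheta}=\lambda\Gamma(\hat\vartheta-\vartheta_0)-\gamma\Gamma\xi\psi(\hat\vartheta-\vartheta).
$$

The quantity $Z=\hat\vartheta-\vartheta-\Gamma(\vartheta_0-\vartheta)$ therefore obeys $\dot Z=\Gamma(\lambda-\gamma\xi\psi)Z$ with $Z(0)=0$. Hence

$$
\hat\vartheta=(1-\Gamma)\vartheta+\Gamma\vartheta_0. \tag{8}
$$

So $\hat\vartheta$ stays between two positive constants, and $(x,\xi)$ obeys a linear system with bounded coefficients. As $\mu=\hat\vartheta-\gamma\Gamma\xi a$, the solution is global.

If $\psi\equiv0$, then $\phi\equiv\dot a\equiv0$ and (4) applies. Otherwise $\xi\not\equiv0$, and (7) gives $\Gamma\le C\mathrm e^{-\lambda t}$. The estimate on $\hat\tau$ follows from (8), and (4) applies because $\dot a-\phi=(\hat\tau/\tau-1)\phi$. In both cases $x$ is bounded, and hence so are $\xi$ and $\mu$. ∎

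### B. Design for several parameters

The next design has the usual composite architecture [6]–[8], with fading regularization [9]. We include it to measure the sharpness of the lower bound. Let

$$
\kappa\dot\xi=\psi-\xi,\qquad \kappa\dot\eta=a-\eta,\qquad \chi=(a-\eta)/\kappa,\qquad \dot\Omega=\xi\xi^\top,\qquad \dot M=\xi\chi, \tag{9}
$$

where $\Omega$ is symmetric, $\eta(0)=a(0)$, and the other states start at zero. For a guess $\vartheta_0\in\mathbb R^m$, set

$$
\hat\vartheta=\arg\min_{v\in\mathbb R^m,\ v_1\ge \mathrm e^{-t}}\Big\{v^\top\Omega v-2M^\top v+\mathrm e^{-4t}\|v-\vartheta_0\|^2\Big\}. \tag{10}
$$

Define $(\hat\tau,\hat c)$ from $\hat\vartheta$ as in (2), so that (3) reads $\hat\vartheta^\top\psi=\phi$. The minimizer (10) is a weighted projection onto a half-space. It is locally Lipschitz on the open set where $\Omega+\mathrm e^{-4t}\mathbf I$ is positive definite.

**Theorem 2.** *The law (9)–(10) has order $m(m+5)/2+1$ and satisfies (i) and (ii). If $\dot a$ is measured, taking $\xi=\psi$ and $\chi=\dot a$ gives (i) and (ii) with order $m(m+3)/2$.*

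*Proof.* In both cases $\chi=\vartheta^\top\xi$, so $M=\Omega\vartheta$. Up to a term independent of $v$, the cost in (10) is

$$
(v-\vartheta)^\top\Omega(v-\vartheta)+\mathrm e^{-4t}\|v-\vartheta_0\|^2.
$$

Comparison with $v=\mathbf e_1$ gives $\|\hat\vartheta\|^2\le C(1+\operatorname{tr}\Omega)$ on bounded time intervals. On such intervals, $\|\psi\|^2\le C(1+\|x\|^2+\operatorname{tr}\Omega)$. Let $V=1+\|x\|^2+\operatorname{tr}\Omega$, with $\|\xi\|^2$ added when $\xi$ is a state. Then $\dot V\le CV$, so the solution is global.

For large $t$, the point $v=\vartheta$ is feasible. Comparison with it shows that $\hat\vartheta$ is bounded and that

$$
(\hat\vartheta-\vartheta)^\top\Omega(\hat\vartheta-\vartheta)\le C\mathrm e^{-4t}.
$$

The values of $\psi$ and of $\xi$ span the same subspace $R$. The matrix $\Omega(t)$ is nondecreasing and eventually has range $R$. Hence the projection of $\hat\vartheta-\vartheta$ onto $R$ is $O(\mathrm e^{-2t})$, which proves (ii).

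Finally, $\|\psi\|\le C\mathrm e^{t}(1+|\phi|)$, so

$$
|\dot a-\phi|=|(\hat\vartheta-\vartheta)^\top\psi|\le C\mathrm e^{-t}(1+|\phi|).
$$

Property (i) follows from (4). ∎

## IV. Lower Bound on the Order

**Theorem 3.** *Let $\Theta$ be any nonempty open subset of $(0,\infty)\times\mathbb R^{m-1}$. Suppose that, for all $\vartheta\in\Theta$ and all initial states and inputs in the Control Problem, a Lipschitz adaptive law of order $n$ has global solutions and satisfies (ii). Then*

$$
n\ge\frac{m(m+5)}{2}.
$$

*In particular, the least order in the Control Problem is $3$ for $m=1$. For $m\ge2$, it is $m(m+5)/2$ or $m(m+5)/2+1$.*

The proof excites one regressor direction at a time and counts the dimensions of the states that can be reached. We may assume that $\Theta$ is bounded.

### A. Experiments

We first show that the predecessor and the loads can impose any small smooth regressor for a short time. Put $X=(x,z)\in\mathbb R^{n+3}$ and $X^0=(0,z_0(0))$. Let $\tau^0>0$ be the initial estimate at this point.

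For a prescribed $\psi=(\psi_1,w)$, substitute $a_p=h(\phi-Kx)$ in $g$. Equation (3) then becomes

$$
\phi=\big[\psi_1+(\tau^0-\hat\tau)\phi+\hat c^\top w\big]/\tau^0.
$$

Near $(t,X,\psi,\phi)=(0,X^0,0,0)$, the right-hand side is a contraction in $\phi$, and it is $O(\|\psi\|)$ at $\phi=0$. So there is a Lipschitz solution $\phi=\Phi(t,X,\psi)$ with $\Phi(t,X,0)=0$. With the predecessor acceleration $a_p=h(\Phi-Kx)$, the closed loop is

$$
\dot X=F(t,X,\psi)+q\,\vartheta^\top\psi. \tag{11}
$$

Here $q$ is the unit vector along $a$, and $F$ does not depend on $\vartheta$. This form expresses the absence of $\dot a$ from (5).

Fix small $\delta,T_*>0$ such that all solutions with $\|x(0)\|<\delta$, $\|\psi\|<\delta$, $\psi(0)=0$ and $\vartheta\in\Theta$ stay in this neighborhood on $[0,T_*]$. Extend $F$ outside the neighborhood to a bounded Lipschitz map.

An *experiment of length $T<T_*$* is a triple $(x(0),\psi,\vartheta)$ within these bounds, with $\psi$ smooth and compactly supported in $(0,T)$. Its *end state* is $X(T)$. Its *data space* is the span of the values of $\psi$. By (11), the end state is a Lipschitz function of the experiment, with the supremum norm on $\psi$.

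**Lemma 1.** *Suppose that two experiments of the same length have the same end state, and that their data spaces $R,R'$ have equal dimension. Then $R=R'$, and their parameters satisfy $\vartheta-\vartheta'\perp R$.*

*Proof.* We first show that $\Delta=\vartheta-\vartheta'$ is orthogonal to $R$ or to $R'$. Suppose not. Continue both experiments with one smooth regressor, compactly supported in $(T,T_*)$ and of norm below $\delta$, whose values span $\Delta^\perp$. By (11), the two states coincide on $[T,T_*]$.

After $T_*$, take $w=0$ and $a_p=-hKx$. Then $\phi=0$, $\psi=0$, $\dot a=0$ and $\ddot e+hk_2\dot e+hk_1e=0$. In each run, $a_p$ is therefore bounded and Lipschitz on $[0,\infty)$, and it is produced by the bounded input $u_p=a_p+\tau_p\dot a_p$. By uniqueness, each run is the closed-loop solution for admissible inputs.

Both regressors are FE, because $R+\Delta^\perp=R'+\Delta^\perp=\mathbb R^m$. Yet the estimates coincide for all $t\ge T$ while $\vartheta\ne\vartheta'$. This contradicts (ii).

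It remains to exclude $R\ne R'$. In that case, choose $v\in R^\perp\setminus R'^\perp$ and $v'\in R'^\perp\setminus R^\perp$. Replacing the parameters by $\vartheta+sv$ and $\vartheta'+sv'$ changes neither end state. For all but at most two values of $s$, their difference is orthogonal to neither $R$ nor $R'$. A small such $s$ contradicts the first part. ∎

### B. Counting dimensions

We use two classical results.

- *Poincaré–Miranda theorem* [15]. Let $G$ be a continuous map from a compact box in $\mathbb R^d$ to $\mathbb R^d$. If each $G_i$ is nonpositive on the lower $i$-th face and nonnegative on the upper one, then $G$ has a zero.
- *Rademacher's theorem and the area formula* [16, Ch. 3]. Lipschitz maps are differentiable almost everywhere. If $G$ is Lipschitz from a box $B\subset\mathbb R^d$ to $\mathbb R^d$, then $\operatorname{vol}G(B)\le\int_B|\det DG|$.

Call a locally Lipschitz map $P$, defined on an open set or a box in $\mathbb R^d$, *regular* if it has an injective derivative at some interior point. Its target space then has dimension at least $d$. If $G$ is Lipschitz with values in $\mathbb R^d$, then

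$$
GP\text{ has an image of positive volume}\ \Longrightarrow\ DP\text{ is injective on a set of positive measure}. \tag{12}
$$

This follows from the area formula, since $\ker DP\subset\ker D(GP)$ wherever both derivatives exist.

Two constructions will recur. If $L=DP(0)$ is injective, the affine *centering map* $\Pi(X)=(L^\top L)^{-1}L^\top(X-P(0))$ satisfies $\Pi P(b)=b+o(\|b\|)$. If $S^-$ and $S^+$ are disjoint nonempty compact sets, their *separator* $\operatorname{dist}(\cdot,S^-)-\operatorname{dist}(\cdot,S^+)$ is Lipschitz, negative on $S^-$ and positive on $S^+$.

The next lemma is a version of the opposite-faces argument of dimension theory [17].

**Lemma 2.** *Let $Q=[-\varrho,\varrho]^d$, and let $J\subset\mathbb R^j$ be a compact box. Let $P$ be Lipschitz on $Q\times J$. Let $\Pi$ and $\Lambda$ be Lipschitz maps from its target space to $\mathbb R^d$ and $\mathbb R^j$, with*

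$$
\|\Pi P(b,v)-b\|_\infty\le\varrho/2. \tag{13}
$$

*Suppose that, wherever $\Pi P=0$, each $\Lambda_iP$ is negative if $v_i$ is minimal and positive if $v_i$ is maximal. Then the image of $(\Pi,\Lambda)P$ contains a cube $[-\zeta,\zeta]^{d+j}$ with $\zeta>0$, so $P$ is regular. If these signs hold on the entire faces with $|\Lambda_iP|\ge\zeta_0$, one can take $\zeta=\min\{\zeta_0,\varrho/2\}$.*

*Proof.* By compactness, there is $\zeta\in(0,\varrho/2]$ such that the signs hold with $|\Lambda_iP|\ge\zeta$ at all points of those faces where $\|\Pi P\|_\infty\le2\zeta$. Under the last hypothesis, the stated $\zeta$ has this property.

Fix $(y,y')\in[-\zeta,\zeta]^{d}\times[-\zeta,\zeta]^j$, and let $v^c$ be the center of $J$. Consider

$$
G=\Big(\Pi P-y,\ \ \Lambda P-y'+C\,\|\Pi P-y\|_\infty\,(v-v^c)\Big).
$$

By (13), the first $d$ components have the Poincaré–Miranda signs. On a face of $J$, the corresponding component has the required sign where $\|\Pi P\|_\infty\le2\zeta$. Elsewhere on that face $\|\Pi P-y\|_\infty\ge\zeta$, and a large $C$ enforces the sign. At a zero of $G$ we have $(\Pi,\Lambda)P=(y,y')$. Regularity follows from (12). ∎

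**Lemma 3.** *Let $P(b,v)$ be locally Lipschitz on a product of open sets, and let $P(\cdot,v^0)$ be regular for some $v^0$. If $P(b,v)\ne P(b',v')$ whenever $v\ne v'$, then $P$ is regular.*

*Proof.* Translate $b$ so that $P(\cdot,v^0)$ has an injective derivative at $0$, and take its centering map $\Pi$. Then (13) holds for a small $\varrho$ and a sufficiently small box $J$ around $v^0$. Opposite faces of $J$ give disjoint compact images. Take their separators as the $\Lambda_i$ and apply Lemma 2. ∎

### C. A new regressor direction adds three dimensions

Let $F$ be bounded and Lipschitz, $I$ a bounded open interval, $t_0<T_*$, and $P_0$ a regular map on an open set $U\subset\mathbb R^d$. For a scalar input $\sigma$ and $r\in I$, let $P(T;b,\sigma,r)$ be the value at time $T$ of the solution of

$$
\dot X=F(t,X,\sigma)+r\sigma q,\qquad X(t_0)=P_0(b). \tag{14}
$$

Subtracting the integral equations for $r$ and $r'$ and applying Gronwall's inequality gives

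$$
\|P(T;b,\sigma,r)-P(T;b,\sigma,r')\|\le C\,|r-r'|\,\sup_{t\le T}\Big|\int_{t_0}^t\sigma\Big|. \tag{15}
$$

Thus a rapidly oscillating input may move the state, but it moves it almost independently of $r$. We exploit this with chattering inputs, a classical tool of optimal control [18].

A *pulse before $T$* is a smooth $\sigma\not\equiv0$, compactly supported in $(t_0,T)$, with $|\sigma|<\delta$.

**Lemma 4.** *Suppose that, for every $T\in(t_0,T_*)$, all $b,b'\in U$, all $r,r'\in I$ and all pulses $\sigma,\sigma'$ before $T$,*

$$
P(T;b,\sigma,r)=P(T;b',\sigma',r')\quad\Longrightarrow\quad r=r'. \tag{16}
$$

*Then there are $T\in(t_0,T_*)$ and a locally Lipschitz two-parameter family $\sigma_v$ of pulses before $T$ such that the map $(b,v,r)\mapsto P(T;b,\sigma_v,r)$ of $d+3$ variables is regular.*

*Proof.* By (16) and Lemma 3, it suffices to make $(b,v)\mapsto P(T;b,\sigma_v,r)$ regular for one value of $r$. Let $N(b,T)$ be the solution of (14) for $\sigma=0$, which does not depend on $r$.

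*Step 1: some input is transversal to the unexcited states.* Translate $b$ so that $DP_0(0)$ is injective. Choose its centering map $\Pi$ and a box $Q\subset U$ on which $\|\Pi P_0(b)-b\|_\infty\le\varrho/4$. Choose $t_1\in(t_0,T_*)$ so close to $t_0$ that $\Pi X$ changes by at most $\varrho/4$ on $[t_0,t_1]$, for all $r\in I$ and all inputs bounded by $\delta$.

Fix a pulse $\sigma$ before $t_1$. Let $\Psi_r(T,X)$ be the value at $t_1$ of the solution with input $\sigma$ and parameter $r$ that passes through $X$ at time $T$. This map is Lipschitz. Set

$$
A_r(b,T)=\Psi_r(T,N(b,T)),\qquad (b,T)\in Q\times[t_0,t_1].
$$

At $T=t_1$, this map does not depend on $r$. At $T=t_0$, its images for different $r$ are disjoint by (16). Glue the maps for two values of $r$ along $T=t_1$, and apply Lemma 2 with the separator of the two end images. By (12), for one of these values, $DA_r$ is injective on a set of positive measure.

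Choose a point $(b^*,T)$ of this set, interior to the box, at which $N$ is differentiable. Put

$$
X^*=N(b^*,T),\qquad L=\partial_bN(b^*,T),\qquad E_r(s)=F(T,X^*,s)-F(T,X^*,0)+rsq,
$$

and let $s^*=\sigma(T)$. We claim that $L$ is injective and that $E_r(s^*)\notin\operatorname{range}L$.

Otherwise $Ly=\theta E_r(s^*)$ for some $(y,\theta)\neq0$. Since $\partial_TN=F(T,X^*,0)$ at our point, the curve

$$
\epsilon\mapsto\big(T+\epsilon\theta,\ N(b^*+\epsilon y,\,T+\epsilon\theta)\big)
$$

has velocity $\theta\,(1,\ F(T,X^*,s^*)+rs^*q)$ at $\epsilon=0$. It is therefore within $o(\epsilon)$ of the graph of the solution through $(T,X^*)$, along which $\Psi_r$ is constant. As $\Psi_r$ is Lipschitz, $(y,\theta)\in\ker DA_r$. This contradiction proves the claim.

Hence there is a linear functional $\ell$ with $\ell L=0$ such that $H_r(s)=\ell E_r(s)$ satisfies $H_r(s^*)\ne0$. The same holds for all nearby $r$. Note that $H_r(0)=0$, and that the even part of $H_r$ does not depend on $r$.

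*Step 2: short pulses.* Keep this $T$, translate so that $b^*=0$, and let $\Pi$ now be the centering map of $N(\cdot,T)$. Let $\sigma$ be any pulse supported in $(T-\epsilon,T)$. On that interval, both the excited and the unexcited solutions stay within $O(\|b\|+\epsilon)$ of $X^*$. Subtracting their integral equations gives

$$
P(T;b,\sigma,r)=N(b,T)+\int E_r(\sigma(t))\,dt+O\big(\epsilon(\|b\|+\epsilon)\big).
$$

Also $N(b,T)=X^*+Lb+o(\|b\|)$. Hence, for small $b$ and $\epsilon$, uniformly in $\sigma$ and $r\in I$,

$$
\ell(P-X^*)=\int H_r(\sigma(t))\,dt+o(\|b\|+\epsilon),\qquad \|\Pi P-b\|_\infty\le\tfrac14\|b\|_\infty+C_0\epsilon, \tag{17}
$$

with a fixed $C_0>0$. We will take $\epsilon\le\epsilon_1$ and $\varrho=4C_0\epsilon_1$, with $\epsilon_1$ small. Then (13) holds. Two cases remain.

*Step 3: the case where $H_r$ is odd on $(-\delta,\delta)$.* By (16), there is at most one $r$ for which some pulse and some $b$ lead to $X^*$ at time $T$. Fix an $r$ with $H_r(s^*)\ne0$ for which none does.

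Choose a smooth profile $\pi$, compactly supported in $(0,1)$, with $|\pi|<\delta$ and equal to $s^*$ on most of the interval. Then $\beta=\int_0^1H_r(\pi)\ne0$. Changing the sign of $\ell$ if necessary, assume $\beta>0$. Let $\pi^\circ$ be another smooth profile, compactly supported in $(0,1)$, with $|\pi^\circ|<\delta$ and linearly independent of $\pi$. For $\alpha\in[-1,1]$, define the pulses

$$
\sigma_{\epsilon,\alpha}(t)=\big[\alpha\pi+(1-|\alpha|)\pi^\circ\big]\Big(\frac{t-T+\epsilon}{\epsilon}\Big).
$$

Where $\Pi P=0$, (17) gives $b=O(\epsilon)$. At those points, using that $H_r$ is odd,

$$
\|P-X^*\|\le C_1\epsilon,\qquad\text{and}\qquad \ell(P-X^*)=\pm\beta\epsilon+o(\epsilon)\ \text{ for }\alpha=\pm1.
$$

Fix $\epsilon_1$ so small that the last expression has the sign of $\alpha$ for all $0<\epsilon\le\epsilon_1$. By the choice of $r$ and compactness, $\|P-X^*\|\ge2c_1$ on the face $\epsilon=\epsilon_1$, for some $c_1>0$. Choose $\epsilon_0\in(0,\epsilon_1)$ with $C_1\epsilon_0<c_1$. Lemma 2 applies with

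$$
J=[\epsilon_0,\epsilon_1]\times[-1,1],\qquad \Lambda(X)=\big(\|X-X^*\|-c_1,\ \ell(X-X^*)\big).
$$

Hence $(b,\epsilon,\alpha)\mapsto P(T;b,\sigma_{\epsilon,\alpha},r)$ is regular.

*Step 4: the case where $H_r$ is not odd.* Changing the sign of $\ell$ if necessary, assume that $H_r(\bar s)+H_r(-\bar s)>0$ for some $0<\bar s<\delta$. Let $W$ be a smooth, odd, $1$-periodic function with $|W|\le\bar s$, equal to $\pm\bar s$ on most of a period. Let $\pi$ now be a smooth cutoff with values in $[0,1]$, compactly supported in $(0,1)$ and equal to one on most of it. If the exceptional sets are small enough, then

$$
\beta=\int_0^1\!\!\int_0^1H_r\big(\pi(s)W(s')\big)\,ds'\,ds>0.
$$

This number does not depend on $r$, since $W$ has zero mean. Put

$$
\sigma_{\alpha,\omega}(t)=\alpha\,\pi(s)\,W(\omega s),\qquad s=(t-T+\epsilon_1)/\epsilon_1.
$$

Splitting $[0,1]$ into periods shows that $\int_0^1H_r(\pi(s)W(\omega s))\,ds\to\beta$ as $\omega\to\infty$, uniformly in $r\in I$. Make three choices:

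- $\omega_0$ such that this integral is at least $3\beta/4$ for all $\omega\ge\omega_0$;
- $\alpha_0\in(0,1)$ such that $|H_r|\le\beta/4$ on $[-\alpha_0\delta,\alpha_0\delta]$ for all $r\in I$;
- $\epsilon_1$ such that the remainder in (17) is at most $\beta\epsilon_1/8$ in absolute value for $b\in Q$.

All $\sigma_{\alpha,\omega}$ with $\alpha\in[\alpha_0,1]$ and $\omega\ge\omega_0$ are then pulses. Let $\Lambda_1(X)=\ell(X-X^*)-\beta\epsilon_1/2$. For all $b\in Q$, $\omega\ge\omega_0$ and $r\in I$,

$$
\Lambda_1P\le-\beta\epsilon_1/8\ \text{ at }\alpha=\alpha_0,\qquad \Lambda_1P\ge\beta\epsilon_1/8\ \text{ at }\alpha=1.
$$

Fix $r_0<r_1$ in $I$. By (16), the two compact sets

$$
\{P(T;b,\sigma_{\alpha,\omega_0},r_i):\ b\in Q,\ \alpha\in[\alpha_0,1]\},\qquad i=0,1,
$$

are disjoint. Let $\Lambda_2$ be their separator. For $\omega_1>\omega_0$, let $(\omega,r)$ run along the three segments

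$$
(\omega_0,r_0)\ \to\ (\omega_1,r_0)\ \to\ (\omega_1,r_1)\ \to\ (\omega_0,r_1).
$$

Apply Lemma 2, with $\alpha$ and the position along this path as the coordinates of $J$. The image of $(\Pi,\Lambda)P$ contains a cube whose size does not depend on $\omega_1$.

On the middle segment, the variables are $(b,\alpha,r)$ and range over a fixed box. The Lipschitz constants in $b$ and $\alpha$ are bounded independently of $\omega_1$. Since $W$ has a bounded primitive, integration by parts gives $\sup_t|\int_{t_0}^t\sigma_{\alpha,\omega_1}|=O(1/\omega_1)$. By (15), the Lipschitz constant in $r$ is $O(1/\omega_1)$. By the area formula, the middle segment contributes an image of volume $O(1/\omega_1)$.

For large $\omega_1$, one of the outer segments must therefore contribute positive volume. On that segment $r=r_i$ is fixed. By (12), the map $(b,\alpha,\omega)\mapsto P(T;b,\sigma_{\alpha,\omega},r_i)$ is regular. ∎

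### D. Proof of Theorem 3

Let $\mathcal E_k=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ and $d_k=3+k(k+5)/2$. We prove the following claim for $k=0,\dots,m$.

> There is a locally Lipschitz family of experiments of a common length $T_k<T_*$, indexed by an open subset of $\mathbb R^{d_k}$, whose data spaces all equal $\mathcal E_k$ and whose end-state map is regular.

For $k=0$, take $T_0=0$, $\psi=0$, a fixed $\vartheta$, and $b=x(0)$. The end state is $(b,z_0(b,-hKb,0))$, which is regular by Rademacher's theorem.

Suppose that the claim holds for $k-1$, with regressors $\psi_b$ and parameters $\vartheta_b$. For small $y\in\mathcal E_{k-1}$, replace $\psi_b$ by

$$
\psi_b+(y^\top\psi_b)\,\mathbf e_k.
$$

These are experiments once $b$ is restricted to a small neighborhood of a point with injective derivative. Their data space is

$$
R_y=\mathcal E_k\cap(\mathbf e_k-y)^\perp,
$$

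which has dimension $k-1$ and determines $y$. By Lemma 1, different values of $y$ give different end states. By Lemma 3, the end-state map $P_0(b,y)$ of $d_{k-1}+k-1$ variables is regular. For $k=1$, this step is empty.

Let $(b^*,y^*)$ be a point where $DP_0$ is injective. Restrict $(b,y)$ to a small neighborhood of it, and let $I$ be a small open interval around $\mathbf e_k^\top\vartheta_{b^*}$. For $r\in I$, the parameter

$$
\vartheta_{b,y,r}=\vartheta_b+(r-\mathbf e_k^\top\vartheta_b)(\mathbf e_k-y)
$$

lies in $\Theta$ and has $k$-th entry $r$. It differs from $\vartheta_b$ by a vector orthogonal to $R_y$, so it produces the same end state $P_0(b,y)$.

Now append a regressor $\sigma(t)\mathbf e_k$ after $t_0=T_{k-1}$. Equation (11) takes the form (14). If $\sigma$ is a pulse, the data space of the whole experiment is $\mathcal E_k$, so Lemma 1 gives (16). Lemma 4 then yields a regular family with

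$$
d_{k-1}+(k-1)+3=d_k
$$

variables. This proves the claim.

End states lie in $\mathbb R^{n+3}$. Hence $n+3\ge d_m$, that is, $n\ge m(m+5)/2$. The statements on the least order follow from Theorems 1 and 2. ∎

The argument applies beyond platooning.

**Corollary 1.** *Let $\dot a=\vartheta^\top\psi$, with $a$ scalar and $\psi\in\mathbb R^m$. Consider an estimator*

$$
\dot z=f(t,z,a,\psi),\qquad z(0)=z_0(a(0)),\qquad \hat\vartheta=g(t,z,a,\psi),
$$

*with $z\in\mathbb R^n$ and $f,g,z_0$ locally Lipschitz. Suppose that $\hat\vartheta(t)\to\vartheta$ for every $\vartheta$ in a nonempty open set, every $a(0)$, and every smooth, compactly supported FE regressor. Then $n\ge m(m+5)/2$.*

*Proof.* The state $X=(a,z)$ obeys (11), and Lemma 1 holds with $\psi=0$ after $T_*$. Run the same induction in $\mathbb R^{n+1}$, starting from $d_0=1$. ∎

**Remark 1.** The bound does not come from a lack of information, since the history of $a$ determines $\dot a$. Nor does it follow from continuous dependence of the end state on the experiment: the derivative-based law of Theorem 2 has that property with $m$ fewer states. What that law violates is (15).

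### E. Comparison with existing adaptive schemes

For $m=1$, the designs compare as follows. The counts include the reference model when the law needs to run it.

| Design | Uses $\dot a$ | Stored values | Excitation | Integrators |
|---|---|---|---|---|
| MRAC, in the form given in [1] | no | none | persistent | 4 |
| Concurrent learning [1], [3] | yes | past samples | one nonzero sample | 4 |
| Composite MRAC [1] | no | two held values | finite | 8 |
| Theorem 2, derivative measured | yes | none | finite | 2 |
| Theorem 1 | no | none | finite | **3** (least in Definition 2) |

**Remark 2.** Theorem 3 does not cover laws with sampling, holds, delays or resets. These include [3], [5], [10] and the hold at the maximum of the information matrix in [1]. The proof also uses the full problem statement: the excitation may be arbitrarily weak, and the bounded predecessor acceleration need not tend to zero. It gives no bound for laws designed for a prescribed excitation level. We make no claim about the noise sensitivity of (6) or (9)–(10).

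## V. Conclusions

Among locally Lipschitz adaptive laws with noise-free measurements, three integrators are necessary and sufficient to estimate the powertrain time constant under finite excitation without the acceleration derivative. With $m$ parameters, at least $m(m+5)/2$ are necessary. This is the combined size of a symmetric information matrix, its auxiliary vector and a regressor filter, so the usual composite architecture is minimal up to one state. That state, the filter of the acceleration, can be removed for $m=1$. Whether one state can also be saved for $m\ge2$ remains open.
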